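# A Short Proof of the Excess-Risk Bound for Diffusion Adaptation, with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Towfic, Chen, and Sayed that diffusion adaptation with a constant step-size $\mu$ attains an excess risk of order $\mu$. We prove it by one scalar induction, under the original assumptions and over the entire original range of step-sizes. The published constant needs a correction: it is a first-order approximation, and the inequality as printed is false. Our constant differs from it by a factor $1+O(\mu)$ and is the smallest valid one at every admissible step-size. We also recover the printed inequality, on an explicit part of the range, when the noise is uncorrelated across nodes.

## 1 Introduction

Learners that cooperate over a network can track changing data if they keep their step-size constant. Their gradient noise then never dies out, and it becomes important to know how much risk it adds in steady state.

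In [1, Theorem 1], a bound on this excess risk is stated without proof. In [2, Theorem 1], it is deduced from the mean-square stability theorem of [3]. That theorem is obtained by attaching random averaged Hessian matrices to the edges, bounding them and the noise in auxiliary lemmas, and analyzing a coupled recursion for the vector of mean-square errors. In [4], the analysis is recast in terms of operators on block vectors. In [5], an accessible treatment is built from a mean Hessian theorem and a theorem on noisy contractions. It requires symmetric weights, which [1] does not assume.

In this work, we follow a single number, a bound on the mean-square error shared by all nodes, and show in three lines how it passes from one iteration to the next. The only outside results needed are the mean-value inequality and Taylor's formula. The ingredients are known. Contraction of the gradient step is classical [6], the use of convexity and of the worst node comes from [3, 4], and comparison with the fixed point of a scalar recursion appears in [5], among other places. The simplification is that these ingredients suffice on their own, without averaged Hessians, network-level matrices, or auxiliary lemmas. Part of that machinery serves in [3, 4, 5] to cover more general algorithms, which we do not treat.

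Our statement differs from that of [1] in one respect. The constant printed in [1, 2] arises from a small-step-size approximation of a denominator in [3], and it is not an upper bound. We prove the unapproximated constant, which is implicit in [3, Theorem 1], and show that it cannot be lowered.

The next two sections recall the problem and the algorithm. Section 4 contains the proof, and Section 5 solves an example that establishes optimality. Random quantities are set in **boldface**, and $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces.

## 2 Problem Formulation

Each node $k$ in a connected network of $N$ learners has a twice differentiable risk function $J_k:\mathbb{R}^M\to\mathbb{R}$. As in [1, Sec. 2], all of these functions are minimized at the same vector $w^o$, so that

$$\nabla J_k(w^o)=0,\qquad k=1,\dots,N. \tag{1}$$

If node $k$ holds the estimate $\boldsymbol{w}_{k,i}$ at time $i$, the *excess risk* of the network is

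$$ER(i)\triangleq\frac1N\sum_{k=1}^N\big[J_k(\boldsymbol{w}_{k,i})-J_k(w^o)\big]. \tag{2}$$

We wish to bound its expectation for large $i$.

## 3 Diffusion Optimization

The strategy of [1] alternates a noisy gradient step with local averaging.

**Algorithm 1 (Diffusion Adaptation).** Fix a step-size $\mu$, initial vectors $w_{k,0}$, and weights $a_{\ell k}\ge0$ that vanish between unlinked nodes and satisfy $\sum_{\ell}a_{\ell k}=1$. For $i\ge1$, node $k$ computes

$$\boldsymbol{\psi}_{k,i}=\boldsymbol{w}_{k,i-1}-\mu\big[\nabla J_k(\boldsymbol{w}_{k,i-1})+\boldsymbol{v}_{k,i}\big]\qquad\text{[Adaptation]} \tag{3}$$

$$\boldsymbol{w}_{k,i}=\sum_{\ell=1}^N a_{\ell k}\,\boldsymbol{\psi}_{\ell,i}\qquad\text{[Aggregation]} \tag{4}$$

where $\boldsymbol{v}_{k,i}$ is the error in the gradient available to the node.

## 4 Excess Risk Analysis

We keep both assumptions of [1] unchanged.

**Assumption 1.** *There are constants $0<\lambda_{\min}\le\lambda_{\max}<\infty$ such that, for all $k$ and $w$,*

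$$\lambda_{\min}I\le\nabla^2J_k(w)\le\lambda_{\max}I. \tag{5}$$

**Assumption 2.** *Let $\mathcal{W}_{i-1}$ be the history of all estimates up to time $i-1$. There are constants $\alpha\ge0$ and $\sigma_v^2\ge0$ such that, for all $k$ and $i$,*

$$\mathbb{E}\{\boldsymbol{v}_{k,i}\mid\mathcal{W}_{i-1}\}=0,\qquad \mathbb{E}\{\|\boldsymbol{v}_{k,i}\|^2\mid\mathcal{W}_{i-1}\}\le\alpha\|w^o-\boldsymbol{w}_{k,i-1}\|^2+\sigma_v^2. \tag{6}$$

Let $\Lambda$ be the two-point set $\{\lambda_{\min},\lambda_{\max}\}$. The step-size limit and the constant printed in [1] are

$$\mu_o\triangleq\min_{\lambda\in\Lambda}\frac{2\lambda}{\lambda^2+\alpha},\qquad \epsilon\triangleq\frac{\sigma_v^2\lambda_{\max}}{4\lambda_{\min}}\,\mu. \tag{7}$$

The condition $\mu<\mu_o$ says exactly that the following margin is positive:

$$\delta\triangleq\min_{\lambda\in\Lambda}\big\{2\lambda-\mu(\lambda^2+\alpha)\big\}. \tag{8}$$

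**Theorem 1 (Excess Risk).** *Under Assumptions 1 and 2, and for every $0<\mu<\mu_o$, Algorithm 1 satisfies*

$$\limsup_{i\to\infty}\mathbb{E}\{ER(i)\}\le\epsilon^\star\triangleq\frac{\sigma_v^2\lambda_{\max}}{2\delta}\,\mu. \tag{9}$$

*Proof.* Translate the coordinates so that $w^o=0$. The map $T_k(w)\triangleq w-\mu\nabla J_k(w)$ fixes $0$ by (1). By (5), its symmetric Jacobian $I-\mu\nabla^2J_k(w)$ has norm at most $\gamma\triangleq\max_{\lambda\in\Lambda}|1-\mu\lambda|$. A differentiable map on $\mathbb{R}^M$ whose Jacobian has norm at most $\gamma$ is $\gamma$-Lipschitz [7, Theorem 9.19], so

$$\|T_k(w)\|\le\gamma\|w\|. \tag{10}$$

Expanding the square gives $\rho\triangleq\gamma^2+\mu^2\alpha=1-\mu\delta$, and hence $0\le\rho<1$.

Suppose that $\mathbb{E}\|\boldsymbol{w}_{\ell,i-1}\|^2\le b<\infty$ at every node $\ell$. Then, at every node $k$,

$$\begin{aligned}
\mathbb{E}\|\boldsymbol{w}_{k,i}\|^2
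&\le\sum_\ell a_{\ell k}\,\mathbb{E}\|T_\ell(\boldsymbol{w}_{\ell,i-1})-\mu\boldsymbol{v}_{\ell,i}\|^2\\
&=\sum_\ell a_{\ell k}\Big(\mathbb{E}\|T_\ell(\boldsymbol{w}_{\ell,i-1})\|^2+\mu^2\,\mathbb{E}\|\boldsymbol{v}_{\ell,i}\|^2\Big)\\
&\le\rho b+\mu^2\sigma_v^2.
\end{aligned} \tag{11}$$

The first line uses convexity of $\|\cdot\|^2$, the second the zero conditional mean in (6), and the third (10) and the variance bound in (6).

The map $b\mapsto\rho b+\mu^2\sigma_v^2$ sends $\mu\sigma_v^2/\delta+c$ to $\mu\sigma_v^2/\delta+\rho c$. By induction on $i$,

$$\mathbb{E}\|\boldsymbol{w}_{k,i}\|^2\le\frac{\mu\sigma_v^2}{\delta}+\rho^i\max_\ell\|w_{\ell,0}\|^2. \tag{12}$$

Finally, Taylor's formula with (1) and (5) gives $J_k(w)-J_k(0)\le\frac12\lambda_{\max}\|w\|^2$. Averaging over $k$ and letting $i\to\infty$ yields (9). □

The proof bounds the excess risk of each node at each time. It does not use connectivity, and it applies unchanged to deterministic weights that vary with time.

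We now compare the two constants. Since $\lambda^2+\alpha\le2\lambda/\mu_o$ for $\lambda\in\Lambda$, we have $2\lambda_{\min}(1-\mu/\mu_o)\le\delta<2\lambda_{\min}$. Both constants vanish if $\sigma_v^2=0$, and otherwise

$$\epsilon<\epsilon^\star\le\frac{\epsilon}{1-\mu/\mu_o}. \tag{13}$$

Thus $\epsilon^\star=\epsilon+O(\mu^2)$. The excess risk can be made arbitrarily small, with the leading coefficient announced in [1].

Theorem 1 allows any correlation between the noises at different nodes. If they are uncorrelated, aggregation reduces their variance, an effect familiar from the study of diffusion networks [8]. This gain can absorb the factor in (13).

**Corollary 1 (Printed Constant).** *In the setting of Theorem 1, suppose that $\mathbb{E}\{\boldsymbol{v}_{k,i}^{\mathsf T}\boldsymbol{v}_{\ell,i}\}=0$ for all $i$ and $k\ne\ell$, and let $\theta\triangleq\max_k\sum_\ell a_{\ell k}^2$. If $0<\mu\le(1-\theta)\mu_o$, then*

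$$\limsup_{i\to\infty}\mathbb{E}\{ER(i)\}\le\epsilon. \tag{14}$$

*Proof.* In (11), separate the noise before using convexity:

$$\mathbb{E}\|\boldsymbol{w}_{k,i}\|^2=\mathbb{E}\Big\|\sum_\ell a_{\ell k}T_\ell(\boldsymbol{w}_{\ell,i-1})\Big\|^2+\mu^2\sum_\ell a_{\ell k}^2\,\mathbb{E}\|\boldsymbol{v}_{\ell,i}\|^2\le\gamma^2b+\mu^2\theta(\alpha b+\sigma_v^2).$$

As $\theta\le1$, this is at most $\rho b+\mu^2\theta\sigma_v^2$. The same induction therefore gives the bound $\theta\epsilon^\star$, which is at most $\epsilon$ by (13). □

Observe that $\theta<1$ whenever every node gives positive weight to at least two nodes.

## 5 An Exactly Solvable Example

We now show that the change from $\epsilon$ to $\epsilon^\star$ is unavoidable. Nothing in this section is needed for the proof of Theorem 1.

Take $M=1$ and a fully connected network with $a_{\ell k}=p_\ell>0$, where $\sum_\ell p_\ell=1$. Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and set

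$$J_k(w)=\tfrac12\lambda_kw^2,\qquad w_{k,0}=0,\qquad \boldsymbol{v}_{k,i}=\boldsymbol{s}_{k,i}\sqrt{\alpha\boldsymbol{w}_{k,i-1}^2+\sigma_v^2}, \tag{15}$$

where the $\boldsymbol{s}_{k,i}$ are uniform random signs, independent over nodes and time. Assumptions 1 and 2 hold, and all nodes share one estimate $\boldsymbol{w}_i$. With $\bar\lambda\triangleq\sum_\ell p_\ell\lambda_\ell$ and $\theta=\sum_\ell p_\ell^2$, we have

$$\mathbb{E}\boldsymbol{w}_i^2=\big[(1-\mu\bar\lambda)^2+\mu^2\theta\alpha\big]\,\mathbb{E}\boldsymbol{w}_{i-1}^2+\mu^2\theta\sigma_v^2.$$

For $0<\mu<\mu_o$, the bracket is at most $\rho<1$. Consequently,

$$\lim_{i\to\infty}\mathbb{E}\{ER(i)\}=\Big(\frac1{2N}\sum_{k=1}^N\lambda_k\Big)\frac{\theta\mu\sigma_v^2}{2\bar\lambda-\mu(\bar\lambda^2+\theta\alpha)}. \tag{16}$$

Consider first $\lambda_{\min}=\lambda_{\max}=1$, $\alpha=0$, $\sigma_v^2>0$, and $p_\ell=1/N$, so that $\mu_o=2$ and $\theta=1/N$. The limit (16) equals

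$$\frac{\mu\sigma_v^2}{2N(2-\mu)},$$

which exceeds $\epsilon=\mu\sigma_v^2/4$ exactly when $\mu>2(1-1/N)=(1-\theta)\mu_o$. The range in Corollary 1 therefore cannot be enlarged in general. For a single node, the printed inequality (14) fails at every admissible step-size.

Unequal weights give the full converse to Theorem 1.

**Theorem 2 (Optimality).** *Fix $0<\lambda_{\min}\le\lambda_{\max}$, $\alpha\ge0$, $\sigma_v^2>0$, and $0<\mu<\mu_o$. Over all connected networks, weights, risks, and noises that satisfy (1) and Assumptions 1 and 2, the supremum of $\limsup_{i\to\infty}\mathbb{E}\{ER(i)\}$ equals $\epsilon^\star$. In particular, some of them violate (14).*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, let $N\ge2$ in the example. Let $\lambda_1\in\Lambda$ attain the minimum in (8), and put $p_1=1-1/N$. For $k\ge2$, put $\lambda_k=\lambda_{\max}$ and $p_k=1/(N(N-1))$. As $N\to\infty$, we have $\theta\to1$, $\bar\lambda\to\lambda_1$, and $\frac1N\sum_k\lambda_k\to\lambda_{\max}$. Hence (16) tends to $\epsilon^\star$, which exceeds $\epsilon$ by (13). □
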